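# Minimax Estimation of Bandable Covariance Matrices under Every ℓ_w-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimax rate for estimating a bandable covariance matrix under the matrix $\ell_w$ norm is known for $w=1,2,\infty$. For the other values of $w$, Cai and Zhou conjectured that an interpolation bound for the tapering estimator is sharp. We determine the minimax rate for all $1\le w\le\infty$, without logarithmic gaps, and show that the conjecture fails for every $w\notin\{1,2,\infty\}$. If $\alpha$ is the decay exponent, the rate has an elbow at $w=(2\alpha+1)/(\alpha+1)$ and at the conjugate index.

A single estimator, computed by semidefinite programming without knowledge of $\alpha$ or $w$, is rate optimal away from the two elbows. A refinement attains the exact rate at the elbows. The same rates hold for the inverse covariance matrix.

*Key words and phrases:* Adaptive estimation, bandable covariance matrix, decoupling, minimax lower bound, operator norm, optimal rate of convergence.

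## 1. Introduction

When variables are ordered in time or space, their covariances often decay away from the diagonal. Bickel and Levina (2008) exploited this structure by banding the sample covariance matrix. Cai, Zhang and Zhou (2010) found the minimax rate under the spectral norm, and Cai and Zhou (2012a) found it under the matrix $\ell_1$ norm. In both cases a tapering estimator is optimal. Procedures that adapt to the decay under the spectral norm were given by Cai and Yuan (2012) and, recently, by Huang, Ing and Tsay (2026).

These two losses belong to the family $\|A\|_w=\max_{\|x\|_w=1}\|Ax\|_w$, $1\le w\le\infty$. For sparse covariance matrices, Cai and Zhou (2012b) treated the whole family. For bandable matrices the corresponding question was posed in the rejoinder of Cai and Zhou (2012a) and, to our knowledge, has remained open. We answer it here.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a $p$-variate vector with covariance matrix $\Sigma=(\sigma_{ij})$, and suppose that
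$$\mathbb P\{|v^T(\mathbf X_1-\mathbb E\mathbf X_1)|>t\}\le e^{-t^2/(2\rho)}\qquad(t>0,\ \|v\|_2=1).\tag{1.1}$$
For $\alpha,\rho,M>0$, the parameter spaces are
$$\mathcal F_\alpha(\rho,M)=\Big\{\Sigma:\ \max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le Mk^{-\alpha}\ \ \forall k\ge1,\ \ \max_i\sigma_{ii}\le\rho\Big\},$$
$$\mathcal H_\alpha(\rho,M)=\Big\{\Sigma:\ |\sigma_{ij}|\le M|i-j|^{-\alpha-1}\ \ \forall i\ne j,\ \ \max_i\sigma_{ii}\le\rho\Big\}.$$
Write $\mathcal P(\mathcal F_\alpha)$ and $\mathcal P(\mathcal H_\alpha)$ for the corresponding classes of distributions satisfying (1.1). Put $\theta=\min\{1/w,1-1/w\}\in[0,1/2]$ and
$$r_1=n^{-\frac{\alpha+\theta}{\alpha+1}},\qquad r_2=\Big(\frac{\log p}{n}\Big)^{\frac{2(\alpha+\theta)}{2\alpha+1}},\qquad r_3=\min\Big\{n^{-\frac{2\alpha}{2\alpha+1}},\ \frac{p^{2(2\alpha+1)\theta-2\alpha}}{n^{2\theta}}\Big\}.$$
Throughout, $n\ge4$ and $2\le p\le e^n$. The constants in $\lesssim$ and $\asymp$, and those denoted by $C$ or $c$, depend only on $\alpha,\rho,M$ and $w$.

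**Theorem 1.** *For every $1\le w\le\infty$, and for $\mathcal A=\mathcal P(\mathcal F_\alpha)$ or $\mathcal P(\mathcal H_\alpha)$,*
$$\inf_{\hat\Sigma}\sup_{\mathcal A}\mathbb E\|\hat\Sigma-\Sigma\|_w^2\asymp r:=\min\Big\{r_1+r_2+r_3,\ \frac{p^{2-2\theta}}n\Big\}.\tag{1.2}$$

The case $\theta=0$ is the bandable part of Theorem 1 of Cai and Zhou (2012a), and $\theta=1/2$ gives the rate of Cai, Zhang and Zhou (2010). In between, the best earlier bound we know of is
$$\min\Big\{n^{-\frac{\alpha}{\alpha+1-\theta}}+\Big(\frac{\log p}n\Big)^{\frac{2\alpha}{2\alpha+1-2\theta}},\ \frac{p^{2-2\theta}}n\Big\},\tag{1.3}$$
stated by Sun and Zhang (2012). It also results from interpolating the variance of the tapering estimator, and Cai and Zhou conjectured in their rejoinder that the bound so obtained is optimal.

For comparison, let $p\ge n$ grow polynomially in $n$, and set $\theta_\alpha=\alpha/(2\alpha+1)$. Then
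$$r\asymp\begin{cases}n^{-(\alpha+\theta)/(\alpha+1)},&\theta\le\theta_\alpha,\\ n^{-2\alpha/(2\alpha+1)},&\theta\ge\theta_\alpha.\end{cases}$$
For every $0<\theta<1/2$ this is smaller than (1.3) by a power of $n$. The spectral norm rate holds on the whole interval $(2\alpha+1)/(\alpha+1)\le w\le2+1/\alpha$, including its endpoints. For example, if $\alpha=1$ and $w=3/2$, the minimax rate is $n^{-2/3}$, while (1.3) is $n^{-3/5}$.

The gain requires a nonlinear estimator. At each dyadic distance from the diagonal, we choose the matrix of least $\ell_1$ norm that agrees with the data in spectral norm. Its error is at the noise level in spectral norm and at the signal level in $\ell_1$ norm, and we interpolate between these two bounds. At $\theta=\theta_\alpha$, about $\log n$ distances contribute equally. Most of the technical work goes into showing that this need not cost a logarithmic factor.

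Section 2 gives the lower bounds and shows that banding and tapering are suboptimal. Section 3 constructs the estimators. Section 4 treats the inverse, and Section 5 contains further remarks. The two main lemmas are proved in Section 6.

## 2. Minimax Lower Bounds under the ℓ_w Norm

Since $\|A\|_w=\|A^T\|_{w/(w-1)}$, conjugate indices have the same minimax risk. In all proofs we therefore take $1\le w\le2$, so that $1/w=1-\theta$. Since $\mathcal H_\alpha(\rho,M)\subset\mathcal F_\alpha(\rho,2M/\alpha)$, we prove lower bounds for $\mathcal H_\alpha$ and upper bounds for $\mathcal F_\alpha$. Set
$$k_1=n^{1/(2\alpha+2)},\qquad k_2=n^{1/(2\alpha+1)}.$$

**Theorem 2.** *Every estimator satisfies $\sup_{\mathcal P(\mathcal H_\alpha)}\mathbb E\|\hat\Sigma-\Sigma\|_w^2\gtrsim r$, even if the supremum is restricted to normal distributions.*

We use the following forms of the lemmas of Assouad and Fano (Tsybakov (2009, Theorems 2.12 and 2.5)). Here KL denotes the Kullback–Leibler divergence.

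**Lemma 1.** *(a) Suppose that $P_v$, $v\in\{-1,1\}^k$, satisfy $\mathrm{KL}(P_v,P_{v'})\le1/2$ whenever $v$ and $v'$ differ in one coordinate. Then $\max_v\mathbb E_v\|\hat v-v\|_1\ge k/4$ for every estimator $\hat v$.*

*(b) Suppose that $m_*\ge2$, that the parameters of $P_0,\dots,P_{m_*}$ are at mutual distance at least $d$, and that $\mathrm{KL}(P_m,P_0)\le(\log m_*)/16$ for all $m$. Then the minimax risk under squared distance is at least $cd^2$.*

All hypotheses below are centered normal with
$$\Sigma=\rho_0(I_p+\Delta),\qquad\rho_0=\rho/(1+\tau),\qquad\Delta=\Delta^T,\quad\|\Delta\|_1\le\tau,\tag{2.1}$$
where $\tau\le1/2$ is a small constant. They satisfy (1.1), because $\|\Sigma\|_2\le\rho$. The divergence between the laws of two such samples is at most $Cn\|\Delta-\Delta'\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

### 2.1. Proof of Theorem 2

Take integers $1\le s\le k\le p/2$ and put $a=\tau\min\{k^{-\alpha-1},(ns)^{-1/2}\}$. Let $u$ be the indicator vector of $\{1,\dots,s\}$. For a sign vector $v$ supported on $J=\{k+1,\dots,2k\}$, let
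$$\Delta_v=a(uv^T+vu^T).$$
Then $\|\Delta_v\|_1\le ak\le\tau$, and all nonzero entries have $|i-j|<2k$. Hence the matrix $\Sigma_v$ in (2.1) lies in $\mathcal H_\alpha(\rho,M)$ for small $\tau$. Changing one sign gives a divergence of at most $Cna^2s\le C\tau^2\le1/2$.

The restriction of $\Sigma_vu$ to $J$ is $\rho_0asv$. With $\hat v=(\hat\Sigma u)_J/(\rho_0as)$, Hölder's inequality gives
$$\rho_0as\|\hat v-v\|_1\le k^\theta s^{1-\theta}\|\hat\Sigma-\Sigma_v\|_w.$$
By Lemma 1(a),
$$\max_v\mathbb E\|\hat\Sigma-\Sigma_v\|_w^2\gtrsim a^2s^{2\theta}k^{2-2\theta}.\tag{2.2}$$

First take $s=1$ and $k=1\vee\lfloor(p\wedge k_1)/2\rfloor$. Then (2.2) is of order $\min\{p^{2-2\theta}/n,r_1\}$. This proves the theorem if $p\le k_1$, and otherwise gives the term $r_1$.

Now suppose $p>k_1$. Take $k=1\vee\lfloor(p\wedge k_2)/2\rfloor$ and $s=\lceil k^{2\alpha+2}/n\rceil\le k$. Since $k\gtrsim k_1$, we have $s\asymp k^{2\alpha+2}/n$ and $a\asymp k^{-\alpha-1}$. So (2.2) is of order
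$$n^{-2\theta}(p\wedge k_2)^{2(2\alpha+1)\theta-2\alpha}\ge r_3.$$

It remains to obtain $r_2$. If $\log p\le k_1$, or if $p$ is bounded, then $r_2\lesssim r_1$. Otherwise we use a construction from Section 2.2 of Cai and Zhou (2012a). Let
$$k=\lfloor(n/\log p)^{1/(2\alpha+1)}\rfloor\in[1,\log p],\qquad a=\tau\sqrt{\log p/(nk)}\le\tau k^{-\alpha-1}.$$
Choose $m_*=\lfloor p/(k+1)\rfloor$ disjoint intervals of length $k+1$. Let $\Delta_0=0$. Let $\Delta_m$ have the entry $a$ between the first index of the $m$th interval and each of its other $k$ indices, and zeros elsewhere.

For small $\tau$ the resulting matrices lie in $\mathcal H_\alpha(\rho,M)$, and their divergences from the null are at most $C\tau^2\log p\le(\log m_*)/16$. Comparing one column shows that their mutual $\ell_w$ distances are at least $\rho_0ak^{1-\theta}$. Lemma 1(b) gives a lower bound of order $k^{1-2\theta}(\log p)/n\asymp r_2$. ∎

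### 2.2. A lower bound for banding and tapering

The gap between (1.2) and (1.3) cannot be closed by a better choice of taper.

**Proposition 1.** *Let $p\ge2n$, and let $(S_{ij})$ be the unbiased sample covariance matrix. For any deterministic real weights $\omega_{ij}$,*
$$\sup_{\mathcal P(\mathcal H_\alpha)}\mathbb E\|(\omega_{ij}S_{ij})-\Sigma\|_w^2\gtrsim n^{-\alpha/(\alpha+1-\theta)}.$$

**Proof.** Let $k=\lfloor n^{1/(2\alpha+2-2\theta)}\rfloor$, and consider the block $\{k+1,\dots,2k\}\times\{1,\dots,k\}$.

Suppose at least half of its weights are at least $1/2$. Then some column contains at least $k/2$ such weights. Under $N(0,\rho_0I_p)$ we have $\mathbb E|S_{ij}|\gtrsim n^{-1/2}$. By Hölder's inequality, this column of the error has expected $\ell_w$ norm at least $ck^{1-\theta}n^{-1/2}\asymp k^{-\alpha}$.

Otherwise, let $\Delta$ equal $\tau k^{-\alpha-1}$ at the positions of the block where $\omega_{ij}<1/2$ and at their transposes, and zero elsewhere. On the block, the bias is nonpositive, and it is at most $-ck^{-\alpha-1}$ at half of the positions. Testing against constant vectors shows that the bias has $\ell_w$ norm at least $ck^{-\alpha}$.

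In both cases Jensen's inequality gives a risk of at least $ck^{-2\alpha}$. ∎

## 3. Optimal Estimation under the ℓ_w Norm

We remove the mean by passing to $Y_l=(\mathbf X_{2l}-\mathbf X_{2l-1})/\sqrt2$. These vectors are independent and centered, have covariance $\Sigma$, and satisfy $\mathbb P(|v^TY_l|>t)\le2e^{-t^2/(4\rho)}$ for unit $v$. In this section and in Section 6, $n$ denotes their number, which affects only constants. Put
$$\Sigma^*=\frac1n\sum_{l=1}^nY_lY_l^T,\qquad Z=\Sigma^*-\Sigma.$$
Bernstein's inequality gives, for unit vectors $a,b$,
$$\mathbb P\big\{|a^TZb|>C\rho(\sqrt{t/n}+t/n)\big\}\le2e^{-t},\tag{3.1}$$
with $C$ absolute. We also use the Riesz–Thorin inequality
$$\|A\|_w\le\|A\|_1^{1-2\theta}\|A\|_2^{2\theta},\tag{3.2}$$
and the bound $\|A\|_w\le\|A\|_1$ for symmetric $A$.

We use dyadic blocks like those of Cai and Yuan (2012). Extend vectors and matrices by zeros to the index set $\mathbb Z$. From now on $k$ is a power of two, and a *dyadic interval* of length $k$ is a set $I=\{ak+1,\dots,ak+k\}$ with $a\in\mathbb Z$. Let $3I$ be the union of $I$ and its two neighbors. Let $\hat I$ be the dyadic interval of length $2k$ containing $I$, and put
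$$I^*=3\hat I\setminus3I.$$
The following facts are immediate from the definition.

- The rectangles $I\times I^*$ partition $\{(j,i):|i-j|>1\}$.
- If $|I|=k$, then $|I^*|=3k$, and $k<|i-j|<4k$ on $I\times I^*$.
- Each index lies in $I^*$ for three intervals $I$ of each length.
- If $I\subsetneq J$, then $I^*\cap J^*=\emptyset$.

Let $A^{(k)}$ and $A^{<k}$ be the restrictions of $A$ to $\bigcup_{|I|=k}I\times I^*$ and to $\bigcup_{|I|=k}I\times3I$, respectively. Both operations preserve symmetry, and $A=A^{<k}+\sum_{k'\ge k}A^{(k')}$. For $\Sigma\in\mathcal F_\alpha(\rho,M)$ we have $\|\Sigma^{(k)}\|_1\le Mk^{-\alpha}$.

### 3.1. Adaptive estimation: the case of θ ≠ θ_α

Let $L$ be the least power of two with $L\ge\log(np)$, so that $L\lesssim n$. Put $b_k=\sqrt{(k+L)/n}$.

The spectral norm of $Z^{(k)}$ or $Z^{<k}$ is at most $\sqrt3$ times the largest spectral norm of its $k\times3k$ blocks. Apply (3.1) to $1/4$-nets for these blocks and take a union bound. For a sufficiently large $\lambda=\lambda(\rho)$, the event
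$$\max\{\|Z^{(k)}\|_2,\|Z^{<k}\|_2\}\le\lambda b_k\quad\text{for all }k\le n\vee L\tag{3.3}$$
has probability at least $1-C(np)^{-20}$.

If $p<\log n$, set $\hat\Sigma=\Sigma^*$. Otherwise, for $k\le n\vee L$ let
$$\tilde\Sigma^{(k)}\in\arg\min\big\{\|A\|_1:\ A=A^T=A^{(k)},\ \|A-(\Sigma^*)^{(k)}\|_2\le\lambda b_k\big\},$$
and let $\tilde\Sigma^{(k)}=0$ for larger $k$. Near the diagonal we make one further correction. With $B=(\Sigma^*)^{<1}+\sum_{k<L}\tilde\Sigma^{(k)}$, let
$$\hat B\in\arg\min\big\{\|A-B\|_1:\ A=A^T=A^{<L},\ \|A-(\Sigma^*)^{<L}\|_2\le\lambda b_L\big\}.$$
All minimizations are over $p\times p$ matrices, with ties broken by least Frobenius norm. The estimator is
$$\hat\Sigma=\hat B+\sum_{k\ge L}\tilde\Sigma^{(k)}.\tag{3.4}$$
It requires $O(\log n)$ semidefinite programs and does not depend on $\alpha$, $M$ or $w$.

**Theorem 3.** *If $\theta\ne\theta_\alpha$, or if $p\le k_1$, or if $p<\log n$, then*
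$$\sup_{\mathcal P(\mathcal F_\alpha)}\mathbb E\|\hat\Sigma-\Sigma\|_w^2\lesssim r.$$
*In the remaining case the bound holds with an additional factor $\log^2(2n)$.*

**Proof.** If $p<\log n$, then $\mathbb E\|Z\|_w^2\le p^{1-2\theta}\mathbb E\|Z\|_2^2\lesssim p^{2-2\theta}/n\lesssim r_1$, which suffices. Assume $p\ge\log n$.

The sample blocks are feasible in all the programs, so $\|\hat\Sigma\|_1\lesssim n\|\Sigma^*\|_1$. Also $\mathbb E\|\Sigma^*\|_1^4\lesssim p^5$. By the Cauchy–Schwarz inequality, the complement of (3.3) contributes $O(1/n)=O(r)$ to the risk.

On the event (3.3), the true blocks are feasible too. Thus $D_k=\tilde\Sigma^{(k)}-\Sigma^{(k)}$ satisfies
$$\|D_k\|_2\lesssim b_k,\qquad\|D_k\|_1\lesssim\min\{\sqrt k\,b_k,\ k^{-\alpha}\}.\tag{3.5}$$
Here the bound $k^{-\alpha}$ follows from minimality. The bound $\sqrt k\,b_k$ holds because each column has at most $3k$ nonzero entries. For $k>n\vee L$, (3.5) holds because $D_k=-\Sigma^{(k)}$.

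Summing over $k<L$ gives
$$\|B-\Sigma^{<L}\|_1\lesssim\sqrt{L/n}+\sum_{k<L}\min\{\sqrt{kL/n},k^{-\alpha}\}\lesssim\min\big\{(L/n)^{\frac\alpha{2\alpha+1}},\ L/\sqrt n\big\}.$$
Moreover, $\|\hat B-\Sigma^{<L}\|_1\le2\|B-\Sigma^{<L}\|_1$ and $\|\hat B-\Sigma^{<L}\|_2\lesssim\sqrt{L/n}$. By (3.2),
$$\|\hat B-\Sigma^{<L}\|_w^2\lesssim\min\big\{(L/n)^{\frac{2(\alpha+\theta)}{2\alpha+1}},\ L^{2-2\theta}/n\big\}\lesssim\min\{r_1+r_2,\ p^{2-2\theta}/n\}.\tag{3.6}$$
The last step uses $L\lesssim k_1+\log p$ and $L\lesssim p$.

For $k\ge L$, (3.2) and (3.5) give
$$\|D_k\|_w\lesssim\min\big\{k^{1-\theta}n^{-1/2},\ \ k^{(2\alpha+1)\theta-\alpha}n^{-\theta},\ \ k^{-\alpha}\big\},\tag{3.7}$$
and $D_k=0$ for $k\ge p$. The first bound alone gives $\sum_{k\ge L}\|D_k\|_w\lesssim p^{1-\theta}/\sqrt n$. This settles the case $p\le k_1$.

For $p>k_1$, use the three bounds in (3.7) on the ranges $k\le k_1$, $k_1<k\le k_2$ and $k>k_2$, respectively.

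- The first range contributes $O(\sqrt{r_1})$.
- The third range is empty unless $p>k_2$. In that case it contributes $O(k_2^{-\alpha})$, which is $O(\sqrt{r_1})$ for $\theta\le\theta_\alpha$ and $O(\sqrt{r_3})$ for $\theta\ge\theta_\alpha$.
- The middle range is a geometric sum. It is $O(\sqrt{r_1})$ for $\theta<\theta_\alpha$ and $O(\sqrt{r_3})$ for $\theta>\theta_\alpha$. For $\theta=\theta_\alpha$ it has $O(\log(2n))$ terms, each of order at most $\sqrt{r_1}$.

Together with (3.6), this proves the theorem. ∎

### 3.2. Optimal estimation: the case of θ = θ_α

To remove the logarithm we constrain the scales jointly. Let $K$ be the largest power of two with $K\le k_2$. Write $1_E$ for the indicator vector of a set $E$. A product of vectors is taken coordinatewise.

Let $\gamma\in\{1,1/2,1/4,\dots\}$, and let $Q$ be a dyadic interval with $L/\gamma\le|Q|\le K$. A *$\gamma$-system on $Q$* is a family of vectors $\xi=(\xi_I)$, indexed by the dyadic intervals $I\subset Q$ with $|I|\ge L/\gamma$, such that
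$$\operatorname{supp}\xi_I\subset I^*,\qquad|\operatorname{supp}\xi_I|\le\frac{3\gamma|I|^2}{|Q|},\qquad\sum_{I\ni j}\|\xi_I\|_2^2\le1\quad(j\in Q).$$
Define the seminorm
$$N(A)=\sup\ \gamma^{-1/16}\sqrt{\frac n{|Q|}}\ \Big\|1_E\sum_I1_I\,(A\xi_I)\Big\|_2.$$
The supremum is over all such $\gamma,Q,\xi$ and all $E\subset Q$ with $|E|\le\gamma|Q|$. It depends only on the pieces $A^{(k)}$ with $L\le k\le K$. We set $N=0$ if $L>K$.

The next two lemmas are proved in Section 6.

**Lemma 2.** *There is $\lambda'=\lambda'(\alpha,\rho)$ such that $\mathbb P\{N(Z)>\lambda'\}\le(np)^{-20}$.*

**Lemma 3.** *Let $w=(2\alpha+1)/(\alpha+1)$. Every symmetric matrix $D=\sum_{L\le k\le K}D^{(k)}$ satisfies*
$$\|D\|_w\lesssim K^{-\alpha}\Big(N(D)+\max_kk^\alpha\|D^{(k)}\|_1\Big).$$

Let $\hat A$ minimize $\max_kk^\alpha\|A^{(k)}\|_1$ over the symmetric matrices $A=\sum_{L\le k\le K}A^{(k)}$ with $N(A-\Sigma^*)\le\lambda'$. Define
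$$\check\Sigma=\hat B+\hat A+\sum_{k\ge L,\ k>K}\tilde\Sigma^{(k)}.$$

**Theorem 4.** *If $\theta=\theta_\alpha$, $p>k_1$ and $p\ge\log n$, then $\sup_{\mathcal P(\mathcal F_\alpha)}\mathbb E\|\check\Sigma-\Sigma\|_w^2\lesssim r$.*

**Proof.** Feasibility of the sample blocks again gives $\|\check\Sigma\|_1\lesssim n\|\Sigma^*\|_1$. As before, we may therefore work on the event where (3.3) holds and $N(Z)\le\lambda'$.

On this event $A_0=\sum_{L\le k\le K}\Sigma^{(k)}$ is feasible. Hence $D=\hat A-A_0$ has $N(D)\le2\lambda'$ and $\|D^{(k)}\|_1\le2Mk^{-\alpha}$. Lemma 3 gives $\|D\|_w\lesssim K^{-\alpha}$. By (3.7), the scales above $K$ also contribute $O(K^{-\alpha})$. Finally, $K^{-2\alpha}\asymp r_1\le p^{2-2\theta}/n$, and (3.6) controls $\hat B$. ∎

Theorems 2, 3 and 4 together prove Theorem 1.

## 4. Estimation of the Inverse Covariance Matrix

The next result extends the bandable part of Theorem 6 of Cai and Zhou (2012a) to all $w$. Constants may now depend on $M_1$.

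**Theorem 5.** *Let $M_1>1/\rho$. Let $\mathcal A$ be $\mathcal P(\mathcal F_\alpha)$ or $\mathcal P(\mathcal H_\alpha)$, with the added restriction $\|\Sigma^{-1}\|_1\le M_1$. For every $1\le w\le\infty$,*
$$\inf_{\hat\Omega}\sup_{\mathcal A}\mathbb E\|\hat\Omega-\Sigma^{-1}\|_w^2\asymp r.$$

**Proof.** Suppose $\|A^{-1}\|_w\le b$. For a matrix $G$, put $G^-=G^{-1}$ if this inverse exists and has $\ell_w$ norm at most $2b$, and put $G^-=0$ otherwise. Then
$$\|G^--A^{-1}\|_w\le2b^2\|G-A\|_w.\tag{4.1}$$
In the first case this follows from $G^{-1}-A^{-1}=G^{-1}(A-G)A^{-1}$. In the second case the Neumann series shows that $\|G-A\|_w>1/(2b)$, while the left side of (4.1) is at most $b$.

For the upper bound, apply (4.1) with $A=\Sigma$ and $b=M_1$ to the estimators of Section 3. For the lower bound, note that $\|\Sigma\|_w\le\|\Sigma\|_1\le C$ on $\mathcal A$. So (4.1) with $A=\Sigma^{-1}$ converts any estimator of $\Sigma^{-1}$ into an estimator of $\Sigma$, increasing the risk by at most a constant factor. The hypotheses (2.1) satisfy $\|\Sigma^{-1}\|_1\le(1+\tau)/(\rho(1-\tau))\le M_1$ for small $\tau$. The proof of Theorem 2 therefore applies to $\mathcal A$. ∎

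## 5. Discussions

The bound (2.2) explains the elbow. As $k$ grows from $k_1$ to $k_2$, the perturbed $k\times s$ block changes from a single column into a square. Its $\ell_w$ norm is of order $k^{(2\alpha+1)\theta-\alpha}n^{-\theta}$, which is also the middle term of (3.7). The column is least favorable for $\theta<\theta_\alpha$, and the square for $\theta>\theta_\alpha$. Elbows in the rate and the failure of linear methods are familiar from function estimation; see Donoho, Johnstone, Kerkyacharian and Picard (1996).

Our results concern fixed $w$, and we do not claim that the constants are uniform as $\theta\to\theta_\alpha$. The program defining $\hat A$ is convex, but it has exponentially many constraints. We do not know whether a polynomial-time estimator attains the exact rate at the elbows, where (3.4) is within a factor $O(\log^2n)$.

## 6. Proofs of Technical Lemmas

### Proof of Lemma 2

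Condition (1.1) gives no Hanson–Wright inequality for test matrices of high rank, so we reduce everything to the rank-one bound (3.1). The devices of decoupling a Gram matrix and bounding a norm in terms of itself are standard; see Rudelson (1999) and Vershynin (2012).

Write $U\prec a$ if $\|U\|_{L^{dL}(\mathbb P)}\le C_d\,a$ for every fixed $d\ge1$. This relation respects sums, products and square roots. It is also preserved by taking a maximum over $e^{CL}$ variables. By (3.1), for any deterministic set of at most $e^{Ct}$ pairs of unit vectors, where $L\le t\le n$,
$$\max|a^TZb|\prec\sqrt{t/n}.\tag{6.1}$$

Fix $\gamma$ and $Q$. We shall show that
$$\sup_{\xi,E}\Big\|1_E\sum_I1_I(Z\xi_I)\Big\|_2^2\prec\gamma^{1/8}|Q|/n.\tag{6.2}$$
At most $(np)^2$ pairs $(\gamma,Q)$ have $Q\cap[1,p]\ne\emptyset$. Hence (6.2) gives $N(Z)\prec1$, and Markov's inequality at order $L$ proves the lemma.

In the rest of this proof, all intervals are dyadic subintervals of $Q$ of length at least $L/\gamma$. For such a length $k$, put
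$$\eta_k=\max\{(\gamma k/|Q|)^{1/4},\ (L/k)^{1/2}\}\le1.$$
Summing two geometric series gives
$$\sum_k\eta_k^{1/2}\lesssim\gamma^{1/8}.\tag{6.3}$$

*Step 1: discretization.* For each $I$ of length $k$, and each subset of $I^*$ of size $\lfloor3\gamma k^2/|Q|\rfloor$, take a minimal $k/(8|Q|)$-net of the unit ball on that subset. With $\delta=\gamma k/|Q|$, the union of these nets has log-cardinality at most $Ck\delta\log(e/\delta)\le Ck\sqrt\delta$.

Let $\mathcal N$ consist of the families $\xi$ whose members lie in these nets and which satisfy $\sum_{I\ni j}\|\xi_I\|_2^2\le4$ for all $j$. Every $\gamma$-system is the sum of an element of $\mathcal N$ and one quarter of a $\gamma$-system. It therefore suffices to prove (6.2) for $\xi\in\mathcal N$.

Write $\xi|_I=(\xi_J)_{J\subset I}$. Summing the log-cardinalities over the subintervals of $I$ gives
$$\#\{\xi|_I:\xi\in\mathcal N\}\le\exp(Ck\eta_k^2),\qquad k=|I|.\tag{6.4}$$

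We shall need a more general sum than the one in (6.2). Call deterministic vectors $\pi_I=\pi_I(\xi|_I)$ *multipliers* if
$$\operatorname{supp}\pi_I\subset I,\qquad\|\pi_I\|_2^2\le|I|,\qquad\|\pi_I\|_\infty\le\eta_{|I|}^{-1/2}.$$
The choice $\pi_I=1_I$ is allowed. Fix a choice of multipliers; the constants below do not depend on it. Set
$$T_J=\sum_{I\subset J}\pi_I\,(Z\xi_I),\qquad\zeta_j=\sum_{I:\,j\in I\subset J}\pi_I(j)\,\xi_I.$$
Then $T_J=\sum_lt_l$, where the vectors $t_l$ are independent and centered, with coordinates
$$t_l(j)=n^{-1}\big(Y_{lj}\langle Y_l,\zeta_j\rangle-\mathbb EY_{lj}\langle Y_l,\zeta_j\rangle\big).$$
Strictly nested intervals have disjoint sets $I^*$, so
$$\sum_j\|\zeta_j\|_2^2=\sum_{I\subset J}\|\pi_I\|_2^2\|\xi_I\|_2^2\le4|J|.\tag{6.5}$$

*Step 2: the diagonal terms.* We claim that there is $U\prec1$ such that, for all $\xi\in\mathcal N$, all $J$ and all $E\subset J$,
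$$n\sum_l\|1_Et_l\|_2^2\le U\Big(\sum_{j\in E}\|\zeta_j\|_2^2+\gamma^{1/4}|J|\Big).\tag{6.6}$$
The expectation subtracted in $t_l(j)$ is $O(\|\zeta_j\|_2)$. So it is enough to bound $n^{-1}\sum_l\sum_{j\in E}Y_{lj}^2\langle Y_l,\zeta_j\rangle^2$. Let $\kappa=C_0\log(2n)$ with $C_0$ large, and split
$$Y_{lj}^2=(Y_{lj}^2\wedge\kappa)+(Y_{lj}^2-\kappa)_+.$$

All the $\zeta_j$ are supported in $3\hat Q$, which has at most $6K$ points. For a unit vector $a$, the variable $(Y_{lj}^2\wedge\kappa)\langle Y_l,a\rangle^2$ has mean $O(1)$ and subexponential norm $O(\kappa)$. Bernstein's inequality and a net give
$$\max_{j\in Q}\ \sup_a\ \frac1n\sum_l(Y_{lj}^2\wedge\kappa)\langle Y_l,a\rangle^2\prec1+\kappa\sqrt{K/n}\lesssim1,$$
where $a$ ranges over unit vectors supported in $3\hat Q$. This yields the first term in (6.6). In the same way, $H:=\sup_an^{-1}\sum_l\langle Y_l,a\rangle^2\prec1$.

For the other part, let
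$$G_l=\sum_{j\in Q}(Y_{lj}^2-\kappa)_+=\max_{S\subset Q}\big(\|1_SY_l\|_2^2-\kappa|S|\big).$$
Taking a $1/2$-net on each $S$ shows that
$$\mathbb P(G_l>t)\le2\sum_{s\ge1}(5n)^se^{-c(t+\kappa s)}\le Ce^{-ct}.$$
Hence $G=\max_lG_l\prec L$. Now apply Minkowski's inequality over the lengths $k$, using $\sum_{I\subset J,|I|=k}\|\xi_I\|_2^2\le4|J|/k$:
$$\Big(\frac1n\sum_{l,j}(Y_{lj}^2-\kappa)_+\langle Y_l,\zeta_j\rangle^2\Big)^{1/2}\le\sum_k\eta_k^{-1/2}\Big(\frac{4GH|J|}k\Big)^{1/2}\le2\Big(\frac{GH|J|}L\Big)^{1/2}\sum_k\eta_k^{1/2}.$$
By (6.3), this proves (6.6).

*Step 3: a bound for all multipliers.* We show that
$$R:=\max_{\xi\in\mathcal N,\,J}\sqrt{n/|J|}\ \|T_J\|_2\prec1.\tag{6.7}$$
Primes will denote the same quantities computed from an independent copy of the sample. For $m\ge1$, decoupling gives
$$\Big\|\max\Big|\sum_{l\ne l'}\langle1_Et_l,t_{l'}\rangle\Big|\Big\|_{L^m}\le4\,\big\|\max|\langle1_ET_J,T_J'\rangle|\big\|_{L^m}.\tag{6.8}$$
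The maximum may run over any set of triples $(\xi,J,E)$, with any deterministic weights. To verify (6.8), write the off-diagonal sum as four times the average of $\sum_{l\in S,\,l'\notin S}$ over all $S\subset\{1,\dots,n\}$. For each $S$, replace $t_{l'}$ by its copy. Then add the missing terms, which have conditional mean zero, and use Jensen's inequality.

Let $T_I^\circ$ be $T_I$ with the term indexed by $I$ removed. It is the sum of the $T_J$ over the two halves of $I$, or zero if $I$ has the least length. Thus both $T_I$ and $T_I^\circ$ have Euclidean norm at most $R\sqrt{|I|/n}$. Dyadic intervals are nested or disjoint, so
$$\langle T_J,T_J'\rangle=\sum_{I\subset J}\langle\pi_IT_I,Z'\xi_I\rangle+\sum_{I\subset J}\langle\pi_I(T_I^\circ)',Z\xi_I\rangle.$$

Condition on the first sample. The pair $(\pi_IT_I,\xi_I)$ is then determined by $\xi|_I$. By (6.1) and (6.4), for all $\xi\in\mathcal N$ and all $I$ of length $k$,
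$$|\langle\pi_IT_I,Z'\xi_I\rangle|\le U_k\,\eta_k\sqrt{k/n}\ \|\pi_IT_I\|_2\le U_k\,\eta_k^{1/2}R\,k/n,$$
where $U_k\prec1$ conditionally. The first sum is therefore at most $R(|J|/n)\sum_kU_k\eta_k^{1/2}$ in absolute value. The second sum is treated by exchanging the samples.

Combine this with (6.3), (6.5), (6.6) and (6.8), taking $E=J$. For $m=dL$ we obtain
$$\|R^2\|_{L^m}\le C_d(1+\|R\|_{L^m})\le C_d\big(1+\|R^2\|_{L^m}^{1/2}\big).$$
The left side is finite, so (6.7) follows.

*Step 4: the gain on small sets.* Let $V_I$, $V_I^\circ$ and $R_0$ denote $T_I$, $T_I^\circ$ and $R$ for the multipliers $1_I$. We must bound $\|1_EV_Q\|_2^2$ when $|E|\le\gamma|Q|$.

Here $\|\zeta_j\|_2^2\le4$. By (6.6), the diagonal terms are $\prec\gamma^{1/4}|Q|/n$, uniformly in $\xi$ and $E$. By (6.8), it remains to bound the maximum of the absolute value of
$$\langle1_EV_Q,V_Q'\rangle=\Big\langle1_E,\sum_IV_I\,(Z'\xi_I)\Big\rangle+\Big\langle1_E,\sum_I(V_I^\circ)'\,(Z\xi_I)\Big\rangle.\tag{6.9}$$

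Condition on the first sample. If $R_0=0$, the first term vanishes. Otherwise write $\sqrt n\,V_I/R_0=\pi_I+\nu_I$, where $\pi_I$ keeps the coordinates of magnitude at most $\eta_k^{-1/2}$ and $k=|I|$. These $\pi_I$ are multipliers. Step 3, applied to the second sample, gives conditionally
$$\max_{\xi,E}\Big|\Big\langle1_E,\sum_I\pi_I(Z'\xi_I)\Big\rangle\Big|\prec\sqrt{\gamma|Q|}\,\sqrt{|Q|/n}.$$

The vector $\nu_I$ is determined by $\xi|_I$. It has Euclidean norm at most $\sqrt k$ and at most $k\eta_k$ nonzero coordinates. Even if we allow all changes of its signs, it takes at most $\exp(Ck\eta_k)$ values. So (6.1) gives conditionally
$$\max_{\xi,\,|I|=k}\|\nu_I\,(Z'\xi_I)\|_1\prec\eta_k^{1/2}k/\sqrt n.$$
Sum over $I$, and use (6.3) and $R_0\prec1$. The maximal absolute value of the first term in (6.9) is then $\prec\gamma^{1/8}|Q|/n$. The second term is handled in the same way with the samples exchanged. This proves (6.2). ∎

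### Proof of Lemma 3

By homogeneity, assume $N(D)\le1$ and $\|D^{(k)}\|_1\le k^{-\alpha}$. Let $q=2+1/\alpha$ be the index conjugate to $w$, and take $\|x\|_w=\|y\|_q=1$. We must show that
$$y^TDx=\sum_I\langle1_Iy,\,D(1_{I^*}x)\rangle=O(K^{-\alpha}).$$
Here and below, $I$ runs over the dyadic intervals with $L\le|I|\le K$.

*Step 1: local sizes.* Put $\delta=\min\{1/(16q),1/(2\alpha)\}$ and $s=q-\delta$. Then $2<s<q$ and $\alpha s>1$. Let $z=|y|+|x|^{w-1}$, so that $\|z\|_q\le2$. Define
$$f_I=\sup_{J\supset I}\Big(\frac1{|J|}\sum_{j\in J}z_j^s\Big)^{1/s},$$
where $J$ runs over all finite intervals of integers. Define $f(j)$ in the same way, with $\{j\}$ in place of $I$. The Hardy–Littlewood maximal operator is bounded on $\ell_{q/s}(\mathbb Z)$, so $\|f\|_q\lesssim1$.

Let $\mu_I$ be the element of $\{2^a:a\in\mathbb Z\}$ in $[3f_I,6f_I)$. Let $\Omega_\mu$ be the union of the intervals with $\mu_I=\mu$. Since $|3\hat I|=6|I|$ and $\Omega_\mu\subset\{f>\mu/6\}$,
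$$\sum_{j\in I\cup I^*}z_j^s\le|I|\mu_I^s,\qquad\sum_\mu\mu^q|\Omega_\mu|\lesssim1.\tag{6.10}$$

For $h\in\mathbb Z$, let $\xi_I^h$ be the restriction of $x$ to those $i\in I^*$ for which
$$2^h\mu_I\le|x_i|^{w-1}(|I|/K)^\alpha<2^{h+1}\mu_I.\tag{6.11}$$
Then $1_{I^*}x=\sum_h\xi_I^h$. For each $h$ we have
$$\Big|\operatorname{supp}\sum_{h'\ge h}\xi_I^{h'}\Big|\le2^{-sh}|I|(|I|/K)^{\alpha s},\tag{6.12}$$
$$|I|\,\|\xi_I^h\|_2^2\lesssim K(2^h\mu_I)^{q-2}\|\xi_I^h\|_w^w,\tag{6.13}$$
$$\sum_I\|\xi_I^h\|_w^w\lesssim1.\tag{6.14}$$
The first bound follows from (6.10) and Markov's inequality. The second follows from (6.11), since $2-w=(w-1)(q-2)$ and $\alpha(q-2)=1$.

For the third, suppose that $i$ lies in the supports of both $\xi_I^h$ and $\xi_{I'}^h$, with $|I|\le|I'|$. Both intervals lie within distance $4|I'|$ of $i$. Any interval containing $I'$ can thus be enlarged by a bounded factor to contain $I$, which gives $\mu_{I'}\lesssim\mu_I$. Now (6.11) forces $|I'|\lesssim|I|$. Each $i$ therefore occurs a bounded number of times in (6.14).

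For $t\ge0$, let $y^{I,t}$ be the restriction of $y$ to $\{j\in I:|y_j|>t\mu_I\}$. By (6.10), $\|y^{I,0}\|_2\le\mu_I\sqrt{|I|}$, and for $t\ge1$,
$$|\operatorname{supp}y^{I,t}|\le t^{-s}|I|,\qquad\|y^{I,t}\|_2\le t^{1-s/2}\mu_I\sqrt{|I|}.\tag{6.15}$$
The remaining coordinates of $y$ are handled by the $\ell_1$ bound on $D$ and (6.11):
$$|\langle1_Iy-y^{I,t},D\xi_I^h\rangle|\le t\mu_I|I|^{-\alpha}\|\xi_I^h\|_1\le t\,2^{-h}K^{-\alpha}\|\xi_I^h\|_w^w.\tag{6.16}$$

*Step 2: use of the seminorm.* Fix $h,t,\gamma,\beta$. Let $\mathcal T$ be a family of intervals, each satisfying
$$|I|\ge L/\gamma,\qquad|\operatorname{supp}y^{I,t}|\le\gamma|I|,\qquad\|y^{I,t}\|_2\le\beta\mu_I\sqrt{|I|}.$$
Assume also that one of the following holds:

- (i) $|\operatorname{supp}\xi_I^h|\le\gamma|I|^2/K$ for all $I\in\mathcal T$;
- (ii) $\gamma=1$, and all members of $\mathcal T$ have the same length.

We claim that
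$$\Big|\sum_{I\in\mathcal T}\langle y^{I,t},D\xi_I^h\rangle\Big|\lesssim\gamma^{1/16}\beta\,2^{h(q-2)/2}K^{-\alpha}.\tag{6.17}$$

The argument is a dyadic form of the atomic decomposition of Coifman, Meyer and Stein (1985). Fix $\mu$, let $\mathcal T_\mu=\{I\in\mathcal T:\mu_I=\mu\}$, and put
$$g_I^2=\sum_{J\in\mathcal T_\mu,\,J\supset I}\|\xi_J^h\|_2^2,\qquad g(j)^2=\sum_{J\in\mathcal T_\mu,\,J\ni j}\|\xi_J^h\|_2^2.$$
For $a\in\mathbb Z$, consider the intervals $I\in\mathcal T_\mu$ with $2^{a-1}<g_I\le2^a$. The maximal members $Q$ of this subfamily are disjoint and lie in $\{g>2^{a-1}\}$.

Fix such a $Q$. The vectors $2^{-a}\xi_I^h$, for the members $I\subset Q$ of the subfamily, form a $\gamma$-system on $Q$ when completed by zeros. For these $I$ we also have $y^{I,t}=1_Iy^{Q,t}$. Since $N(D)\le1$, their total contribution to (6.17) is at most $\gamma^{1/16}\beta\mu\,2^a|Q|/\sqrt n$. Next,
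$$\sum_a\sum_Q2^a|Q|\lesssim\|g\|_1\le|\Omega_\mu|^{1/2}\Big(\sum_{I\in\mathcal T_\mu}|I|\,\|\xi_I^h\|_2^2\Big)^{1/2}.$$
By (6.13), the contribution of $\mathcal T_\mu$ is at most
$$C\gamma^{1/16}\beta\,2^{h(q-2)/2}\sqrt{K/n}\ \big(\mu^q|\Omega_\mu|\big)^{1/2}\Big(\sum_{I\in\mathcal T_\mu}\|\xi_I^h\|_w^w\Big)^{1/2}.$$
Sum over $\mu$ using the Cauchy–Schwarz inequality, (6.10) and (6.14). Since $\sqrt{K/n}\le K^{-\alpha}$, this proves (6.17).

*Step 3: summation.* We divide the terms $\langle1_Iy,D\xi_I^h\rangle$ into three groups.

(a) *Terms with $h\le0$.* Take $t=0$ and $\gamma=\beta=1$. By (6.12), condition (i) holds whenever $(|I|/K)^{\alpha s-1}\le2^{sh}$. This leaves $O(1+|h|)$ lengths, each of which is covered by (ii). The total is at most
$$CK^{-\alpha}\sum_{h\le0}(1+|h|)2^{h(q-2)/2}\lesssim K^{-\alpha}.$$

(b) *Terms with $1<2^h\le|I|/L$.* Take $\gamma=2^{-h}$, $t=2^{(1-\delta)h}$ and $\beta=t^{1-s/2}$. Since $(1-\delta)s\ge1$, (6.12) and (6.15) verify the hypotheses of Step 2, with condition (i). Moreover,
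$$\beta\,2^{h(q-2)/2}=2^{h\delta(q-1-\delta)/2}\le2^{h/32}.$$
By (6.14), (6.16) and (6.17), the total is at most
$$CK^{-\alpha}\sum_{h\ge1}\big(2^{-\delta h}+2^{-h/32}\big)\lesssim K^{-\alpha}.$$

(c) *Terms with $2^h>|I|/L$.* Fix $k=|I|$. Put $\gamma=L/k$, $t=\gamma^{-1/2}$ and $\xi_I=\sum_{2^h>1/\gamma}\xi_I^h$. By (6.16), the parts $1_Iy-y^{I,t}$ contribute at most $3\gamma^{1/2}K^{-\alpha}$ at this length.

By (6.12) and (6.15), both $\xi_I$ and $y^{I,t}$ have at most $\gamma k$ nonzero coordinates. Consider the submatrix of $D$ with rows in $\operatorname{supp}y^{I,t}$ and columns in $\operatorname{supp}\xi_I$. Taking $Q=I$ in the definition of $N$ shows that its spectral norm is at most $\gamma^{1/16}\sqrt{k/n}$. Its $\ell_1$ norm is at most $k^{-\alpha}$. Since $\theta=\theta_\alpha$ satisfies $\alpha(1-2\theta)=\theta$, (3.2) bounds its $\ell_w$ norm by $\gamma^{\theta/8}n^{-\theta}\le\gamma^{\theta/8}K^{-\alpha}$.

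Hölder's inequality gives $\sum_{|I|=k}\|1_Iy\|_q\|\xi_I\|_w\le3$. The total for this group is therefore at most
$$3K^{-\alpha}\sum_{k\ge L}\big\{(L/k)^{1/2}+(L/k)^{\theta/8}\big\}\lesssim K^{-\alpha}.$$

The three groups cover all pairs $(I,h)$, and the lemma follows. ∎
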